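# Provable Control of Time-Varying Speech Attributes via Local Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Speech attributes are often edited with an autoencoder that reconstructs its input from a code independent of the attribute. The existing guarantee for this objective requires finitely many content values with distinct probabilities. We show that attributes that vary in time, such as pitch, need no such condition. Suppose that each speech frame depends on $L+1$ content frames, and that each decoder output sees $2r+1$ attribute frames. If $2r<L$ and speech has at least one more dimension than content, then vanishing losses force correct conversion. This holds for every stationary content distribution, every encoder, and almost every nonlinear generator. For bounded content, the error decays polynomially in the losses, with constants independent of utterance length. The threshold is sharp: if $2r\ge L$ and the content is i.i.d., a model with zero loss can output speech independent of its input. We also prove a linear error bound for well-conditioned generators, and an exact spectral formula for the worst-case error when attributes act by isometries on Gaussian features.

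## 1 Introduction

A conversion system should change one property of an utterance and keep everything else. It is usually trained without paired examples: an encoder is asked to forget the attribute, and a decoder that receives the attribute is asked to restore the input. Neither loss evaluates a converted utterance, so it is not clear why small losses should imply correct conversion.

Svirsky et al. (2025) proved that they do when the content takes finitely many values with pairwise distinct probabilities. Each value is then identified by its frequency. This mechanism is unavailable for continuous content, and it does not scale to the sequence encoders used in practice. With $n$ content values, the ratio of the largest probability to the smallest gap, which multiplies their dependence term, is at least $n-1$. For utterances, $n$ is exponential in the length.

Their pitch experiment has a feature that their theory does not use: the attribute changes within the utterance. We show that this can replace the asymmetric prior. Editing the attribute at one frame alters only a short interval of the decoder's output. If the edited output is still realistic, and the frames outside the interval determine the content inside it, then the content cannot have changed. Our main result, Theorem 1, shows that this determination holds stably for almost every generator with enough context. Proposition 1 shows that none of its three structural hypotheses can be dropped.

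Let $S=(S_t)_{t\in\mathbb Z}$ be a stationary content process in $\mathbb R^k$. It may be discrete or continuous, and may have any symmetries. Let $\mathcal A$ be a finite set of at least two attribute values. For a trajectory $c\in\mathcal A^T$, chosen independently of $S$, we observe the frames
$$
X^c_t=X^c_t(S)=f(S_{[t-L,t]},c_t)\in\mathbb R^p,\qquad 1\le t\le T,
$$
which are assumed to have finite second moments. Shifting $S$ turns this window into a two-sided one. The generator $f$ and the law of $S$ are unknown, and $f$ is not assumed invertible. Given $X^c$ and a target trajectory $c'$, the task is to produce $X^{c'}$ for the same $S$.

## 2 Related Work

Qian et al. (2019) showed that a suitable bottleneck admits an autoencoder that converts ideally. Shaham et al. (2022) showed that reconstruction and independence preserve the entropy of the content. The closest work is that of Svirsky et al. (2025), whose objective we analyze. Like them, we seek a guarantee for every model with small losses.

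For continuous content, measure-preserving transformations obstruct identification (Hyvärinen & Pajunen, 1999; Nasr-Esfahany & Kiciman, 2023). Known remedies use auxiliary covariates (Shrestha & Fu, 2024; Braun et al., 2026), orthogonal Jacobian blocks (Timilsina et al., 2026), or paired views (von Kügelgen et al., 2021). Nonlinear ICA uses temporal or spatial dependence, typically with independent components and framewise mixing (Hyvärinen & Morioka, 2017; Hälvä et al., 2024). In contrast, our content may be white Gaussian noise, and the learned maps need not be smooth or invertible. Our argument resembles the multi-view one, with the past and future of a single utterance as the views.

Lemma 1 uses the covering and Fubini method of Sauer et al. (1991) and Barański et al. (2020). Their theorems concern finite-dimensional state spaces. Here every further frame brings further unknowns, and competing sequences may nearly repeat values. The linear analogue is that generic tall filters have no zeros (Anderson & Deistler, 2008).

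Our counterexamples are relatives of knockoff variables (Barber & Candès, 2015; Candès et al., 2018). The case $r=0$ of Theorem 3 is a stationary form of their covariance constraint and its group version (Dai & Barber, 2016). To our knowledge, the link to conversion and the formula for overlapping windows are new.

## 3 General Framework

The encoder maps $(X^c,c)$ to a code $\hat S_c$ in a standard Borel space. It may be randomized, have unlimited capacity, and read the whole utterance. Giving it $c$ only enlarges the class of encoders, and adds nothing when the speech determines $c$, as Svirsky et al. assume.

For any $g\in\mathcal A^T$, the decoder outputs $Y^{c\to g}=d(\hat S_c,g)$. It has **conditioning radius** $r$ if its $t$-th frame depends on $g$ only through $g_{[t-r,t+r]}$. Its dependence on the code is unrestricted. We write $w=2r+1$ and truncate windows of frames to $[1,T]$.

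For random sequences, let $\|Y\|^2=\frac1T\sum_t\mathbb E|Y_t|^2$. Let $W(Y,Y')$ be the minimum of $\|Y-Y'\|$ over couplings of the two laws. Trajectories that can occur in training are called admissible. With maxima over admissible trajectories, define
$$
\epsilon=\max_c\|Y^{c\to c}-X^c\|^2,\qquad
\delta=\max_{c,c'}W^2(Y^{c\to c'},Y^{c'\to c'}),\qquad
\epsilon_{\rm conv}=\max_{c,c'}\|Y^{c\to c'}-X^{c'}\|^2 .
$$
Here $\epsilon$ is the reconstruction loss, and $\delta$ is the dependence of the code on the attribute, as seen through the decoder. An independent code has $\delta=0$. If output frames lie in a set of diameter $D$, and all code laws are within total variation $\delta_{\rm TV}$ of a common law, then $\delta\le2D^2\delta_{\rm TV}$.

We say that the loss is at most $\eta$ if $\sqrt\epsilon+\sqrt\delta\le\sqrt\eta$. The triangle inequality then gives
$$
W(Y^{c\to g},X^g)\le\sqrt\eta\qquad\text{for all admissible }c,g. \tag{1}
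$$
Let $\mathcal E_T(\eta)$ be the supremum of $\epsilon_{\rm conv}$ over autoencoders of radius $r$ with loss at most $\eta$. The error that training cannot rule out is
$$
\mathcal E^*=\lim_{\eta\downarrow0}\ \limsup_{T\to\infty}\ \mathcal E_T(\eta).
$$

A statement holds for **almost every generator** if it holds with probability one for $f=f_0+G$, for every choice of $f_0$ and $\tau$ as follows. The map $f_0$ is locally Lipschitz and gives frames with finite second moments. The $p|\mathcal A|$ coordinate functions of $G$ are independent centered Gaussian fields on $\mathbb R^{k(L+1)}$ with covariance $\tau^2e^{-|u-v|^2}$. These fields are smooth, and $\tau>0$ may be arbitrarily small.

## 4 Theoretical Analysis

### 4.1 Conversion without an Asymmetric Prior

**Assumption 1 (Moving Attribute).** For some $\alpha\in(0,1]$ and every $T$, all trajectories that change value at most $\alpha T$ times are admissible.

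**Assumption 2 (One Spare Dimension).** $p\ge k+1$.

**Assumption 3 (Short Conditioning Window).** $2r<L$.

Attribute changes may be rare, since $\alpha$ is arbitrary. Assumption 2 is far too weak for a frame to determine its content window, which has $k(L+1)$ coordinates. The next lemma shows that each content value can nevertheless be recovered from either of two blocks of frames, one on each side.

**Lemma 1 (Stable One-Sided Recovery).** *Under Assumption 2, there are an integer $N$ and $\gamma\in(0,1)$, depending only on $(k,p,L)$, with the following property. Given $R$, call a sequence $s$ $\rho$-fragile at $j$ if there are a sequence $s'$ and a trajectory $g$ such that:*

1. *$|s_i|,|s'_i|\le R$ whenever $|i-j|\le N+L$;*
2. *$|X_t^g(s)-X_t^g(s')|\le\rho$, either for all $t\in(j-N,j]$ or for all $t\in[j+L,j+L+N)$;*
3. *$|s_j-s'_j|>\rho^\gamma$.*

*For every stationary $S$, almost every generator has constants $C_R$, $R\in\mathbb N$, such that*
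$$
\mathbb P(S\text{ is }\rho\text{-fragile at }j)\le C_R\,\rho^{\gamma/2}\qquad\text{for all }j\text{ and }\rho\in\{2^{-1},2^{-2},\dots\}.
$$

The proof is in Appendix B. Under Assumption 3, editing one attribute frame leaves at least one of the two blocks untouched. This leads to the main result, proved in Appendix C.

**Theorem 1 (Conversion for Every Content Distribution).** *Under Assumptions 1–3, for every stationary content process and almost every generator,*
$$
\mathcal E^*=0 .
$$
*If the content is bounded, then moreover*
$$
\mathcal E_T(\eta)\le C\,(\eta^\beta+1/T)\qquad\text{for all }\eta\le1\text{ and }T\ge C.
$$
*The exponent $\beta>0$ depends only on $(k,p,L)$. The constant $C$ depends only on $f$, $\alpha$, $r$ and the law of $S$.*

The proof also applies when $f$ reads the whole window $c_{[t-r,t+r]}$: use that window as the attribute value in Lemma 1.

Each assumption is needed. Below, $a\ne b$ are attribute values, identified with constant trajectories, and $\operatorname{Var}$ denotes total variance.

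**Proposition 1 (Sharpness).**

1. *Suppose only constant trajectories are admissible. For every $f$, $S$ and $r$, some autoencoder with zero loss has $Y^{a\to b}$ independent of $S$. Hence $\mathcal E^*\ge2\operatorname{Var}(X_1^b)$.*
2. *Suppose $2r\ge L$ and $S$ is i.i.d. The same conclusion holds for every $f$, even if all trajectories are admissible.*
3. *Suppose $p\le k$ and Assumption 1 holds. For every $L$ and $r$, there are a bounded $S$ and an $f_0$ such that $\mathcal E^*\ge1/5$ with positive probability over $G$.*

The proof is in Appendix D. For i.i.d. content, the worst-case error therefore jumps from zero to at least that of an unrelated utterance once the conditioning window is as long as the content window.

### 4.2 Well-Conditioned Generators Give Linear Error

The exponent improves to one when each frame stably determines its content window.

**Assumption 4 (Bi-Lipschitz Frames).** There are $\mu>0$ and $\Lambda\ge1$ such that, for all $a\in\mathcal A$ and all $u,v$ in the support of $S_{[-L,0]}$,
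$$
\mu|u-v|\le|f(u,a)-f(v,a)|\le\Lambda\mu|u-v| .
$$

For a finite content alphabet, almost every generator satisfies this assumption, whatever $p$ is.

**Theorem 2 (Linear Error Bound).** *Suppose all trajectories are admissible and Assumptions 3 and 4 hold. Every autoencoder of radius $r$ satisfies, for all $T,c,c'$,*
$$
\frac1T\sum_{t=L+1}^{T-L}\mathbb E\,|Y_t^{c\to c'}-X_t^{c'}|^2\le 98\,\Lambda^2(2r+1)^2\,\frac{L+1}{L-2r}\,(\epsilon+\delta).
$$

Unlike the bound of Svirsky et al., this involves no content probabilities and no smoothness of the decoder, and its constant does not grow with $T$. The proof is in Appendix E.

### 4.3 The Exact Error at Every Radius

For wider conditioning windows, the error depends on the temporal structure of the data. We compute it in the following model.

**Assumption 5 (Isometric Attributes).** $X_t^c=U_{c_t}(Z_t)$, where each $U_a$ is a Euclidean isometry and $Z_t$ is a fixed function of $S_{[t-L,t]}$. The process $Z$ has a matrix spectral density $\Phi$, so that $\operatorname{Cov}(Z_\ell,Z_0)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\ell\omega}\Phi(\omega)\,d\omega$.

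This is motivated by the finding that rotations of self-supervised speech features already give good voice conversion (Kamper et al., 2025). Let $\mathcal Q_r$ be the set of Hermitian trigonometric polynomials $q(\omega)=\sum_{|\ell|\le2r}q_\ell e^{-i\ell\omega}$ with real $p\times p$ coefficients.

**Theorem 3 (Spectral Formula).** *Under Assumptions 1 and 5, for every $r\ge0$,*
$$
\mathcal E^*\le 4\sup\left\{\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}q(\omega)\,d\omega\ :\ q\in\mathcal Q_r,\ \ 0\preceq q\preceq\Phi\ \text{a.e.}\right\},
$$
*with equality if $Z$ is Gaussian.*

The proof is in Appendix F. The worst autoencoder takes the largest moving-average component of length $2r+1$ that fits under the spectrum, and reverses its sign.

For scalar Gaussian features and $r=0$, the error is $4\operatorname{ess\,inf}\Phi$. If $\Phi$ vanishes on an interval, the error is zero for every $r$, whether or not $Z$ is Gaussian. The formula does not depend on $\alpha$, so any positive rate of attribute changes gives the same limit.

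## 5 Practical Implications of the Framework

**Architecture.** Only the path from the attribute to the output must be short. A system can keep a large encoder and a deep content path, provided that the attribute enters late.

**Training objective.** Theorem 1 uses independence only through windows of bounded length (Lemma 2). A dependence penalty should therefore act on windows. A single-frame penalty, as implemented by Svirsky et al., does not in general control $\delta$.

**Noise.** The upper bounds never use the fact that the code is computed from clean frames. Training on frames with mean squared noise $\nu$ therefore only replaces $\sqrt\epsilon$ by $\sqrt\epsilon+\sqrt\nu$.

## 6 Conclusion

For time-varying attributes, reconstruction and independence can guarantee conversion without discreteness, an asymmetric prior, or any restriction on the encoder. For almost every generator with a spare dimension, the guarantee holds when the conditioning window is shorter than the content window. Otherwise it fails already for i.i.d. content. Attributes that are constant over an utterance, such as speaker identity, need further assumptions.

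## A Additional Lemmas

Let $W_2$ denote the usual, unnormalized quadratic Wasserstein distance between laws.

**Lemma 2 (Local Realism).** *Under Assumption 1, for each $m\ge0$ there is $K=K(m,r,\alpha)$ with the following property. Let $T\ge K$, let the loss be at most $\eta$, and let $c$ be admissible. For arbitrary trajectories $g^1,\dots,g^T$ and $I_t=[t-m,t+m]$,*
$$
\frac1T\sum_{t=1}^T W_2^2\big(Y^{c\to g^t}_{I_t},X^{g^t}_{I_t}\big)\le K\eta .
$$

*Proof.* Put $b=2(m+r)+2$ and $K=\lceil2b/\alpha\rceil$. Fix a residue class modulo $K$. Let $g$ equal $g^t$ on $[t-m-r,t+m+r]$ for each $t$ in the class, and let it be constant elsewhere. These intervals are disjoint, and $g$ changes value at most $b(T/K+1)\le\alpha T$ times.

Thus (1) applies to $g$. Restricting an optimal coupling to the disjoint windows $I_t$ bounds the sum over this class by $\eta T$. Add the $K$ classes. ∎

**Lemma 3 (Constructing Autoencoders).** *Let $V=(V^g)_{g\in\mathcal A^T}$ be jointly distributed sequences. Suppose that $V^g_t$ depends on $g$ only through $g_{[t-r,t+r]}$, and that $V^g$ has the law of $X^g$ for admissible $g$. Then there is an autoencoder of radius $r$ with zero loss whose code has the law of $V$ and whose outputs are the $V^g$.*

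*Proof.* Given $(x,c)$, draw the code from the conditional law of $V$ given $V^c=x$. Set $d(V,g)=V^g$. Reconstruction is exact, and the code has the same law for every admissible $c$. ∎

Taking $V^g=X^g$ shows that zero loss is always attainable.

Randomization is inessential when every $X^c$ is atomless. Rounding the entries of $V$ to a finite grid preserves the radius and exact independence, and changes the errors arbitrarily little. By Dvoretzky et al. (1951), on an atomless space a randomized rule with finitely many actions has a deterministic counterpart with the same expectations of any finitely many integrable losses. For each $c$, apply this to the code indicators, the reconstruction loss, and the conditional expected conversion errors.

## B Proof of Lemma 1

By stationarity, take $j=0$. We treat the block $(-N,0]$. The other block follows by reversing time and the order of the arguments of $f$, which preserves the law of $G$.

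Choose an integer $h\ge1$ with $(p/k)^h>(h+1)(L+1)$, and set
$$
J_i=(-i(L+1),0],\qquad J=J_{h+1},\qquad N=|J_h|,
$$
$$
M=2|J|,\qquad A=2MpN+1,\qquad\gamma=A^{-M^2}.
$$
Then $J=[-N-L,0]$, and frames in $J_i$ depend only on content in $J_{i+1}$.

Let $\mathbb B$ be the closed ball of radius $R$ in $\mathbb R^k$. Let $\Omega_B$ be the event that every $f(\cdot,a)$ is $B$-Lipschitz on $\mathbb B^{L+1}$. We claim that, uniformly over fixed $s\in\mathbb B^J$ and $\rho\in(0,1)$,
$$
\mathbb P_G\big(\Omega_B\cap\{s\text{ is }\rho\text{-fragile at }0\}\big)\le C\rho^\gamma. \tag{2}
$$
Constants may depend on $R$, $B$, $\tau$, $|\mathcal A|$ and $(k,p,L)$. By enlarging $C$, we may assume $\rho^\gamma\le1/4$.

**Step 1: separated values of the field are hard to predict.** Let $u,u^1,\dots,u^l\in\mathbb B^{L+1}$, with $l\le M$ and all $|u-u^i|\ge\Delta/2$, where $\Delta\le1$. A scalar coordinate of $G$ can be written as
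$$
G_1(x)=\tau e^{-|x|^2}\sum_\nu\xi_\nu\,(2^{|\nu|}/\nu!)^{1/2}x^\nu,
$$
where $\nu$ runs over multi-indices and the $\xi_\nu$ are independent standard Gaussians.

Consider $\varphi(x)=e^{-|x|^2}\prod_i|x-u^i|^2$. Its polynomial factor has bounded degree and coefficients. Hence $\varphi(x)=\mathbb E[\zeta G_1(x)]$ for a linear combination $\zeta$ of the $\xi_\nu$ with bounded variance. Since $\varphi(u^i)=0$, Cauchy–Schwarz gives, for all real $b_i$,
$$
\varphi(u)\le C\operatorname{sd}\Big(G_1(u)-\sum_ib_iG_1(u^i)\Big).
$$
So the conditional standard deviation of $G_1(u)$ given its values at the $u^i$ is at least $\Delta^{2M}/C$. The coordinates of $G$ are independent. Therefore, given all of them at the $u^i$, the vector $f(u,a)$ lies in any specified ball of radius $\lambda$ with probability at most $C(\lambda\Delta^{-2M})^p$.

**Step 2: near repetitions can be made exact.** Suppose $\Omega_B$ holds and $(s',g)$ witnesses fragility. Put $\Delta_i=\rho^{\gamma A^i}$ for $0\le i\le M^2$. The $M$ points $s_j,s'_j$ with $j\in J$ have fewer than $M^2$ pairwise distances, so some interval $(\Delta_{i+1},\Delta_i]$ contains none of them. Write $\Delta=\Delta_i$ and $\lambda=\Delta_{i+1}=\Delta^A$. Then
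$$
\rho\le\lambda\le\Delta/4,\qquad\Delta\le\rho^\gamma .
$$

Being within distance $\lambda$ is thus an equivalence relation on these points, and different classes are more than $\Delta$ apart. Choose a representative of each class, using an entry of $s$ whenever the class contains one. Call the other representatives *new*. Let $\bar s$ be $s'$ with each entry replaced by its representative. Then
$$
|X_t^g(\bar s)-X_t^g(s)|\le C\lambda\quad(t\in J_h),\qquad|\bar s_0-s_0|>\Delta. \tag{3}
$$

**Step 3: some frames give more equations than unknowns.** Let $n_i$ be the number of distinct new values taken by $\bar s$ on $J_i$.

If $n_1=0$, select the single frame $t_1=0$, and set $n=1$, $m=0$.

If $n_1\ge1$, some $i\le h$ satisfies $kn_{i+1}<pn_i$, since otherwise $n_{h+1}\ge(p/k)^h>|J|$. Set $n=n_i$ and $m=n_{i+1}$. Select frames $t_1,\dots,t_n\in J_i$ at which $\bar s$ takes $n$ distinct new values.

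In both cases, $n\le N$ and $pn\ge km+1$. The selected windows $\bar s_{[t_l-L,t_l]}$ consist of entries of $s$ and at most $m$ new values. Comparing last entries shows that each is more than $\Delta$ from the other selected windows of $\bar s$, and from all $n$ corresponding windows of $s$.

**Step 4: a union bound.** Round the $m$ new values to a fixed $\lambda$-net of $\mathbb B$ with $O(\lambda^{-k})$ points. The separations in Step 3 remain at least $\Delta/2$. The first inequality in (3) persists at the selected frames, with a larger constant.

There are boundedly many choices of the scale, the numbers $n$ and $m$, the selected frames, their attribute values, and which entry of $s$ or which new value fills each slot. For each choice there are $O(\lambda^{-km})$ choices of net points.

Fix one such configuration with the stated separations. Reveal $G$ at the $n$ windows of $s$, and then at the $n$ rounded windows one at a time. By Step 1, all $n$ approximate equalities hold with probability at most $C(\lambda\Delta^{-2M})^{pn}$. The total for each scale is at most
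$$
C\lambda^{pn-km}\Delta^{-2Mpn}\le C\lambda\Delta^{1-A}=C\Delta\le C\rho^\gamma .
$$
This proves (2).

**Step 5: averaging over the content.** Fragility is an $F_\sigma$ condition on $(s,f)$, so Fubini's theorem applies. By (2),
$$
\mathbb E_G\Big[\mathbf 1_{\Omega_B}\sum_{\rho=2^{-i}}\rho^{-\gamma/2}\,\mathbb P_S(S\text{ is }\rho\text{-fragile at }0)\Big]<\infty .
$$
Almost surely, $\Omega_B$ holds for some integer $B$. The sum is therefore almost surely finite for every $R\in\mathbb N$, and we take it as $C_R$. ∎

## C Proof of Theorem 1

Fix a generator satisfying Lemma 1 whose frames have finite second moments. The latter also holds almost surely, since $\mathbb E_G|G(u,a)|^2=p\tau^2$. Fix an autoencoder with loss at most $\eta$, admissible $c,c'$, an integer $R$, and a dyadic $\rho<1$. Put $m=N+L$, and let $T$ be large enough for Lemma 2.

**Step 1: a chain of single-frame edits.** Fix $t\in(m,T-m]$ and let $I=[t-m,t+m]$. Define $g^0=c,g^1,\dots,g^w$ by replacing the entries at $t-r,\dots,t+r$ with those of $c'$, one at a time. Then $Y_t^{c\to g^w}=Y_t^{c\to c'}$.

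Set $S^0=S$. For $i\ge1$, glue optimal couplings to obtain copies $S^i$ of $S$ on a common probability space, such that $X_I^{g^i}(S^i)$ is optimally coupled to $Y_I^{c\to g^i}$. Put
$$
\theta_t=\sum_{i=0}^w\mathbb E\,\big|Y_I^{c\to g^i}-X_I^{g^i}(S^i)\big|^2 .
$$
The reconstruction loss controls the term $i=0$, and Lemma 2 controls each of the others. Hence $\frac1T\sum_t\theta_t\le C\eta$.

**Step 2: each edit preserves the content.** Let $F_t$ be the event that, for every $i$:

- $|Y_I^{c\to g^i}-X_I^{g^i}(S^i)|\le\rho/2$;
- $|S^i_j|\le R$ whenever $|j-t|\le2m$;
- $S^i$ is not $\rho$-fragile at any $j\in[t-L,t]$.

By Markov's inequality and Lemma 1,
$$
1-\mathbb P(F_t)\le4\theta_t/\rho^2+C\,\mathbb P(|S_0|>R)+C_R\rho^{\gamma/2}.
$$

Let $u$ be the frame edited in step $i$. Outside $[u-r,u+r]$, both the decoder outputs and the trajectories agree before and after this step. On $F_t$, it follows that
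$$
|X_v^{g^i}(S^{i-1})-X_v^{g^i}(S^i)|\le\rho\qquad\text{for }v\in I\setminus[u-r,u+r].
$$

Take $j\in[t-L,t]$. Both blocks in Lemma 1 lie in $I$. If $j<u-r$, the first block avoids $[u-r,u+r]$. Otherwise $j+L>u+r$ by Assumption 3, and the second block avoids it. In either case $|S_j^{i-1}-S_j^i|\le\rho^\gamma$, because $S^{i-1}$ is not fragile at $j$. Summing over $i$ and using that $f$ is locally Lipschitz gives
$$
|X_t^{c'}(S^w)-X_t^{c'}(S)|\le C_R\rho^\gamma\qquad\text{on }F_t .
$$

**Step 3: averaging over frames.** For $H>0$, let $\kappa(H)=\max_a\mathbb E\big[|X_1^a|^2;\ |X_1^a|^2>H\big]$. The complement of $F_t$ contributes at most $4H(1-\mathbb P(F_t))+4\kappa(H)$ to $\mathbb E|X_t^{c'}(S^w)-X_t^{c'}(S)|^2$. Also, $\mathbb E|Y_t^{c\to c'}-X_t^{c'}(S^w)|^2\le\theta_t$.

The $2m$ boundary frames contribute at most $C(\eta+1/T)$ to the error. Indeed, Lemma 2 with single-frame windows bounds the sum of $\mathbb E|Y_t^{c\to c'}|^2$ over these frames by $C(\eta T+1)$. Altogether,
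$$
\mathcal E_T(\eta)\le C\Big(\eta+\frac1T\Big)+C_R\rho^{2\gamma}
+CH\Big(\frac{\eta}{\rho^2}+\mathbb P(|S_0|>R)+C_R\rho^{\gamma/2}\Big)+8\kappa(H).
$$

For $0<\eta\le1$, choose $\rho$ within a factor two of $\eta^{1/4}$. Letting $T\to\infty$, $\eta\to0$, $R\to\infty$ and $H\to\infty$, in this order, gives $\mathcal E^*=0$.

For bounded content, fix $R$ and $H$ so that both tail terms vanish. This gives the stated bound with $\beta=\gamma/8$. The case $\eta=0$ follows by monotonicity. ∎

## D Proof of Proposition 1

Let $S^{(a)}$, $a\in\mathcal A$, be independent copies of $S$. Extend trajectories to $\mathbb Z$ by repeating their end values.

**Part 1.** Apply Lemma 3 to $V_t^g=f(S^{(g_t)}_{[t-L,t]},g_t)$. This has radius zero and the correct law for constant $g$. Since $V^a$ and $V^b$ are independent, $Y^{a\to b}$ is a copy of $X^b$ independent of $S$. Its error is $2\operatorname{Var}(X_1^b)$.

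**Part 2.** Put $S_j^g=S_j^{(g_{j+r})}$ and $V^g=X^g(S^g)$. Since the content is i.i.d., $S^g$ has the law of $S$ for every $g$. Frame $t$ uses $g_t$ and $g_{[t+r-L,t+r]}$, which lie within distance $r$ of $t$ because $L\le2r$. Again $V^a$ and $V^b$ are independent, and Lemma 3 applies.

**Part 3.** By setting surplus content coordinates to zero, we may assume $k=p$. Let $S$ be i.i.d. uniform on $([-2,-1]\cup[1,2])\times[0,1]^{p-1}$, and let $\sigma_t$ be the sign of the first coordinate of $S_t$. Under attribute $b$, let $f_0$ output $S_t$. Under all other attributes, let it output $S_t$ with the first coordinate replaced by its absolute value.

Fix a small $\zeta>0$. A centered Gaussian measure on a separable Banach space gives positive mass to every ball about zero. So, with positive probability, $G$ and its derivative have norm at most $\zeta$ on the convex hull of the content windows. Fix such a $G$.

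Given $S_{[1-L,0]}$ and $\sigma$, the map $S_{[1,T]}\mapsto X^a$ is injective and block triangular. Its Jacobian determinant is at least $(1-\zeta)^{pT}$ in absolute value. Thus $(\sigma,X^a)$ has density at most $2^{-T}(1-\zeta)^{-pT}$, and $X^a$ lies in a box of volume $(1+2\zeta)^{pT}$.

By Hoeffding's inequality, at most $2^Te^{-T/8}$ sign vectors agree with a given guess in $3T/4$ or more places. Any rule based on $X^a$ therefore achieves this agreement with probability at most
$$
\Big(\frac{1+2\zeta}{1-\zeta}\Big)^{pT}e^{-T/8},
$$
which tends to zero for small $\zeta$. Apply this to the signs of the first coordinates of $Y^{a\to b}$. Each wrong sign costs at least $(1-\zeta)^2$. Since zero loss is attainable, $\mathcal E^*\ge(1-\zeta)^2/4\ge1/5$. ∎

## E Proof of Theorem 2

Let $\eta=(\sqrt\epsilon+\sqrt\delta)^2$ and $\kappa^2=(L+1)/(L-2r)$, and fix $c$.

**Step 1: each frame votes for its content.** Let $\psi(y,a)$ be a measurable minimizer of $|f(u,a)-y|$ over $u$ in the support of $S_{[-L,0]}$. Minimizers exist because a bi-Lipschitz image of a closed set is closed. For every $u$ in that support,
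$$
|f(\psi(y,a),a)-y|\le|f(u,a)-y|,\qquad|\psi(y,a)-u|\le\frac2\mu|f(u,a)-y|. \tag{4}
$$

Regard $\psi(Y_t^{c\to g},g_t)$ as the votes of frame $t$ for content positions $t-L,\dots,t$. Let $Z^g$ be the array of all votes for positions $1,\dots,T-L$. Each such position has $L+1$ votes.

Let $\Pi$ be the orthogonal projection that replaces each vote by the mean for its position. The windows of a true content sequence are fixed by $\Pi$. So (1) and (4) give $\|(I-\Pi)Z^g\|\le2\sqrt\eta/\mu$ for every $g$.

**Step 2: a short change makes the votes disagree.** If an array $B$ is supported on $w$ frames, Cauchy–Schwarz gives $|\Pi B|^2\le\frac w{L+1}|B|^2$. Hence $|B|\le\kappa|(I-\Pi)B|$.

**Step 3: parallel edits.** Suppose $g$ and $g'$ differ only on one residue class modulo $w$. For $u$ in this class, let $B_u$ be the restriction of $\frac12(Z^g-Z^{g'})$ to the frames $[u-r,u+r]$. Given signs $\sigma_u$, let $g^\sigma$ take the value $g_u$ or $g'_u$ at $u$ according to whether $\sigma_u$ is $1$ or $-1$. Each frame sees at most one member of the class, so
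$$
Z^{g^\sigma}=\tfrac12(Z^g+Z^{g'})+\sum_u\sigma_uB_u .
$$
Averaging Step 1 over independent uniform signs, and then using Step 2, gives
$$
\frac{4\eta}{\mu^2}\ge\sum_u\|(I-\Pi)B_u\|^2\ge\frac{\|Z^g-Z^{g'}\|^2}{4\kappa^2}.
$$
Passing from $c$ to $c'$ one residue class at a time yields $\|Z^c-Z^{c'}\|\le4w\kappa\sqrt\eta/\mu$.

**Step 4: returning to speech frames.** By (4), $Z^c$ is within $2\sqrt\epsilon/\mu$ of the true content windows. By (1) and (4), $Y^{c\to c'}$ is within $\sqrt\eta$ of the frames generated from its own votes. Frames $L<t\le T-L$ use only the retained votes. The square root of the error on these frames is therefore at most
$$
\sqrt\eta+\Lambda(4w\kappa+2)\sqrt\eta\le7\Lambda w\kappa\sqrt\eta .
$$
Square this and use $\eta\le2(\epsilon+\delta)$. ∎

## F Proof of Theorem 3

Apply $U_{g_t}^{-1}$ to frame $t$ of $X^g$ and of $Y^{c\to g}$, and subtract $\mathbb EZ_0$. This preserves the radius, the losses and the error. We may thus assume that $X^g=Z$ is centered. Put $\Sigma(\ell)=\mathbb EZ_\ell Z_0^\top$.

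**Step 1: a limiting covariance.** Choose autoencoders and admissible pairs $(c,c')$ along which $T\to\infty$, $\eta\to0$, and the error tends to $\mathcal E^*$. Let $D=Y^{c\to c'}-Y^{c\to c}$, extended by zero outside $[1,T]$. By (1), $\|D\|$ is bounded. Along a subsequence,
$$
\frac1T\sum_t\mathbb E\,D_{t+\ell}D_t^\top\longrightarrow\Gamma(\ell)\qquad\text{for every }\ell .
$$
Since the reconstruction loss vanishes, $\operatorname{tr}\Gamma(0)=\mathcal E^*$.

**Step 2: distant errors are uncorrelated.** Fix $\ell>2r$ and $g,g'\in\{c,c'\}$. The conditioning windows at $t+\ell$ and $t$ are disjoint, so some trajectory agrees with $g$ on the first and with $g'$ on the second. Lemma 2 with $m=\ell$, together with Cauchy–Schwarz, gives
$$
\frac1T\sum_{t=1}^{T-\ell}\mathbb E\,Y^{c\to g}_{t+\ell}\big(Y_t^{c\to g'}\big)^\top\longrightarrow\Sigma(\ell).
$$
The four terms of $\Gamma(\ell)$ therefore cancel. Since $\Gamma(-\ell)=\Gamma(\ell)^\top$, the function $q(\omega)=\frac14\sum_\ell\Gamma(\ell)e^{-i\ell\omega}$ belongs to $\mathcal Q_r$.

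**Step 3: the error fits under the spectrum.** Apply the filter $y\mapsto\sum_jv_j^*y_{t-j}$, where the $v_j$ are finitely many complex vectors. By (1), the filtered versions of $Y^{c\to c}$ and $Y^{c\to c'}$ both have limiting mean square $\sum_{j,l}v_j^*\Sigma(l-j)v_l$. The triangle inequality gives
$$
0\le\sum_{j,l}v_j^*\Gamma(l-j)v_l\le4\sum_{j,l}v_j^*\Sigma(l-j)v_l .
$$
So $\Gamma$ and $4\Sigma-\Gamma$ are positive semidefinite sequences. By Herglotz's theorem their spectral measures are positive semidefinite, which means $0\preceq q\preceq\Phi$ almost everywhere. Since $\mathcal E^*=\frac4{2\pi}\int\operatorname{tr}q$, the upper bound follows.

**Step 4: Gaussian features attain the bound.** Let $q\in\mathcal Q_r$ satisfy $0\preceq q\preceq\Phi$. By the matrix Fejér–Riesz theorem (Rosenblum, 1968), a positive semidefinite trigonometric polynomial of degree at most $2r$ factors as $BB^*$, where $B(\omega)=\sum_{|j|\le r}B_je^{-ij\omega}$ has complex $p\times p$ coefficients. Factor $q$ in this way and put $H_j=[\operatorname{Re}B_j,\ \operatorname{Im}B_j]$. Since $q_\ell$ is real, $q_\ell=\sum_jH_{j+\ell}H_j^\top$.

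Let $\xi_t$ be i.i.d. standard Gaussian vectors in $\mathbb R^{2p}$. Let $Z'$ be an independent centered Gaussian process with spectral density $\Phi-q$. Choose $\chi:\mathcal A\to\{\pm1\}$ with $\chi(a)\ne\chi(b)$, extend trajectories by their end values, and set
$$
V_t^g=Z'_t+\sum_{|j|\le r}\chi(g_{t-j})H_j\xi_{t-j}.
$$
For each $g$, the sequence $\chi(g_t)\xi_t$ is again standard white noise. Hence $V^g$ is Gaussian with spectral density $\Phi$, and has the law of $Z$.

Lemma 3 now gives an autoencoder of radius $r$ with zero loss. For every $T$, its conversion from $a$ to $b$ has error $\|V^a-V^b\|^2=\frac4{2\pi}\int\operatorname{tr}q$. Taking the supremum over $q$ completes the proof. ∎

## G Limitations

- **Model.** The attribute takes finitely many values, may jump between them, and is independent of the content. The null set of generators in Theorem 1 may depend on the content law. The failure in part 3 of Proposition 1 comes from a non-invertible generator.
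- **Rates.** The exponent in Theorem 1 is very small, and we do not claim that it is optimal.
- **Evaluation.** The results concern population losses. We have run no experiments, and have not tested whether real speech features have a wider context in content than in pitch.
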